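# The cost of a poor start in log-concave integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the expectation of a bounded function under a non-normalized log-concave density on $\mathbb R^d$. The quality of the available starting set is measured by a number $\kappa$, and the known cost bounds grow like a power of $\log\kappa$. We determine the true growth. On Rudolf's class of densities with bounded variance, for every fixed $d\ge2$ and every fixed error in $(0,1)$, the minimal number of function values is
$$(d-1+o(1))\,\frac{(\log_2\log_2\kappa)^2}{\log_2\log_2\log_2\kappa},\qquad\kappa\to\infty .$$
The upper bound holds uniformly in $d$, up to an additive term that is polynomial in $d$ and independent of $\kappa$. It rests on an algorithm that leaves a corner of a convex body at a cost doubly logarithmic in the reciprocal distance to the boundary.

## 1 Introduction and results

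Let the probability measure $\pi_\rho$ be specified by a non-normalized log-concave density $\rho$ on $\mathbb R^d$. We want to approximate
$$A(f,\rho)=\frac{\int_K f(x)\rho(x)\,dx}{\int_K\rho(x)\,dx},\qquad |f|\le1,$$
where $K=\{\rho>0\}$ is part of the unknown input. An algorithm has to be told where to begin. Rudolf [16] assumes that one can sample uniformly from a set $G\subset K$ with
$$\frac{\int_K\rho(x)\,dx}{\operatorname{vol}(G)\,\inf_G\rho}\le\kappa. \tag{1}$$
Extending a notion of Mathé and Novak [14], he calls the problem tractable with respect to $\kappa$ if the minimal number of function values for error $\varepsilon$ is $O(\varepsilon^{-p_1}d^{p_2}[\log\kappa]^{p_3})$. Using hit-and-run, he obtains $p_3=3$ for bounded supports and $p_3=5$ for bounded variance. We ask how the minimal number itself depends on $\kappa$.

*Algorithms and cost.* An algorithm knows the parameters of the class. It may evaluate the pair $(f(x),\rho(x))$ at adaptively chosen points of $\mathbb R^d$, where both functions vanish outside $K$. Each evaluation costs one unit. Random numbers, samples from $G$ and arithmetic are free. Sampling from $\rho$ along a line, which is taken for granted in [16], must here be paid for with function values.

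For a class $\mathcal C$ of pairs $(f,\rho)$, let $t_{\varepsilon,\kappa}(\mathcal C)$ be the least $n$ with the following property: some algorithm never uses more than $n$ evaluations and has root mean square error at most $\varepsilon$ for all pairs in $\mathcal C$ and all admissible $G$.

*Classes.* The densities have a ball of radius $r$ in every level set of measure at least $1/8$. In $\mathcal F$ their support lies in a ball of radius $R$, and in $\mathcal G$ their variance is at most $4R^2$. These are the classes of [16]; see Section 3. The subclass $\mathcal G^+\subset\mathcal G$ has $K=\mathbb R^d$.

Throughout, $d\ge2$, $\varepsilon\in(0,1)$, $\kappa\ge16$, and $\log$ is the binary logarithm. We put
$$\Lambda=\log\log\kappa,\qquad \Delta=d\log\frac{2R}{r\varepsilon}.$$
The letter $C$ denotes absolute constants, and $c$ denotes constants that depend only on a number $\theta\in(0,1)$. Both may change from line to line.

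The results are Theorems 2 and 3 in Section 5. For every $\theta\in(0,1)$ we prove
$$t_{\varepsilon,\kappa}(\mathcal G)\le(1+\theta)(d-1)\frac{\Lambda^2}{\log\Lambda}+\varepsilon^{-2}\Delta^{c}.$$
A matching lower bound gives, for all fixed $d$, $\varepsilon$ and $0<r\le R$,
$$\lim_{\kappa\to\infty}\ \frac{\log\Lambda}{\Lambda^2}\ t_{\varepsilon,\kappa}(\mathcal G)=d-1. \tag{2}$$
So every exponent $p_3>0$ is possible on $\mathcal G$, and $p_3=0$ is not. On $\mathcal F$ the contribution of $\kappa$ has order $d\log(R/r)\,\Lambda/\log\Lambda$ in a wide range of parameters. On $\mathcal G^+$ the cost is $\Lambda^{1+o(1)}$ when the other parameters are fixed and $\varepsilon\le1/2$.

Formula (2) has a simple explanation. The set $G$ may lie in a corner of $K$ at distance about $R\log\kappa$ from the bulk of $\pi_\rho$. The direction of the bulk then consists of $(d-1)\Lambda$ bits, which may be spread over about $\log\kappa$ length scales. Finding the next informative scale by bisection costs $\Lambda$ evaluations. For almost the same price one can try nearly $\Lambda$ directions at once, and this gains $\log\Lambda$ bits.

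We now compare with earlier work. The hit-and-run bounds of Lovász and Vempala [12, 13], and their recent improvements for convex bodies by Zhang [20] and by Kook and Vempala [8], are at least linear in $\log\kappa$. Algorithms for optimization and rounding with membership or evaluation oracles [6, 7, 9] need a known inner ball. They pay a power of the logarithm of its reciprocal radius, which under (1) is again a power of $\log\kappa$. Theorem 1 below makes this dependence doubly logarithmic whenever the body contains a larger ball at an unknown place.

Doubly logarithmic dependence on the start is known from isoperimetric profiles, under smoothness assumptions or when only accepted moves are counted [1, 11]. The closest lower bound is that of Chewi et al. [3]. They show that one-dimensional sampling from smooth, strongly log-concave densities has cost doubly logarithmic in the condition number. The recent lower bounds [10, 19] concern the dimension. We do not try to optimize the power of $d$ in our additive term.

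Section 2 collects tools for sampling and searching. Section 3 describes the densities and a family of hard examples. Section 4 contains the algorithm, and Section 5 the main results.

## 2 Uniform sampling and a search bound

Let $B$ be the Euclidean unit ball and $B(z,r)=z+rB$. A *test* is a query to the membership oracle of a convex set. The following known fact is the only substantial result that we import.

**Proposition 1.** *Let $L\subset\mathbb R^d$ be convex. Suppose we are given a simplex $S\subset L$ and $\lambda\ge2$ with $0<\operatorname{vol}(L)\le\lambda\operatorname{vol}(S)$. For $\zeta\in(0,1/2]$, at most $(d\log(\lambda/\zeta))^C$ tests suffice to generate a point whose law is within total variation distance $\zeta$ of the uniform distribution on $L$.*

To obtain this form, note that replacing a vertex of $S$ by $x\in L$ gives a simplex in $L$. Hence the barycentric coordinates of $x$ are at most $\lambda$ in modulus, and $B\subset L\subset2d^2\lambda B$ after an affine map. With a number of tests polynomial in $d$ and $\log\lambda$, one finds an affine image of $L$ that lies between concentric balls with ratio $(d+1)\sqrt d$; see [6, Sections 4.3, 4.4 and 4.6]. Hit-and-run, started uniformly in the inner ball, then needs a number of steps polynomial in $d$ and $\log(1/\zeta)$; see [13] or [16, Theorem 2]. Its iterates have density at most $d^{Cd}$ relative to the uniform distribution, so it suffices to locate the ends of each chord to polynomially many bits.

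A *stock* for a bounded convex set $L$ is a tuple of $d+1$ points that, conditionally on $L$, are independent and uniform in $L$. The next lemma allows us to analyze our procedures as if they drew exact samples.

**Lemma 1.** *Consider a procedure that forms at most $Y$ stocks and draws at most $Y$ points. Given the past, each point is uniform on a convex set $L'$. Suppose that at each draw the procedure holds a stock for a set $L$ with $L'=L$ or $\frac12L\subset L'\subset L$.*

*For $\zeta\in(0,1/2]$ the procedure can be simulated with $Z=(d\log(1/\zeta))^C$ tests per point. Outside an event of probability $2Y\zeta$, the simulation agrees with the procedure, and every stock, for a set $L$ say, spans a simplex $S$ with*
$$\operatorname{vol}(L)\le(4d^3/\zeta)^d\operatorname{vol}(S). \tag{3}$$

*Proof.* Let $X_0,\dots,X_d$ be a stock for $L$. Fix all points except $X_i$. Let $\phi$ be an affine function that vanishes at the fixed points and has $\sup_L|\phi|=1$. Its range on $L$ has length at least one. The closure of $L$ contains a double cone over each section $\{\phi=\text{const}\}$ that spans this range, so $\phi(X_i)$ has density at most $d$. Thus $|\phi(X_i)|\ge\zeta/(2d^2)$ with probability at least $1-\zeta/d$.

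The $i$th barycentric coordinate is $\phi/\phi(X_i)$. With probability at least $1-\zeta$, the coordinates with $i=1,\dots,d$ are therefore bounded by $2d^2/\zeta$ on $L$. Then $L$ lies in a parallelepiped of volume $(4d^2/\zeta)^d\,d!\operatorname{vol}(S)$, which gives (3).

Apply Proposition 1 to $L'$ with the simplex $S$ or $\frac12S$, and couple each output with an exact sample. A union bound finishes the proof. ∎

Let $h$ be a real function on $L$ with convex superlevel sets. Let $\alpha\ge2$ and $\omega\ge16$ be integers. A *round* consists of two steps.

1. Draw $M=\omega\alpha$ uniform points from $L$ and find the largest value $h^*$ of $h$ among them.
2. Draw $M'=(d+1)\omega^2M$ further uniform points from $L$ and test which lie in $L^*=\{x\in L:h(x)\ge h^*\}$. If at least $d+1$ do, the round is *completed*, and the first $d+1$ of them are a stock for $L^*$.

A completed round is *good* if $\operatorname{vol}\{x\in L:h(x)>h^*\}\le\operatorname{vol}(L)/\alpha$. Shrinking a set to a sampled level is the idea behind nested sampling [17]; see also [2].

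**Lemma 2.** *A round is good with probability at least $1-3/\omega$. Moreover, $\Pr(\operatorname{vol}(L^*)<v\operatorname{vol}(L))\le Mv$ for all $v>0$.*

*Proof.* Generate the values of $h$ by the quantile transform. This gives a random variable $W$, distributed as the minimum of $M$ independent uniform numbers in $[0,1]$, with
$$\operatorname{vol}\{h>h^*\}\le W\operatorname{vol}(L)\le\operatorname{vol}(L^*).$$
We have $\Pr(W>1/\alpha)\le e^{-\omega}\le1/\omega$ and $\Pr(W<v)\le Mv$. In particular, $W\ge1/(\omega M)$ with probability at least $1-1/\omega$. In that case the expected waiting time for $d+1$ points in $L^*$ is at most $M'/\omega$, and Markov's inequality applies. ∎

Suppose that each round of a sequence fails to be good with conditional probability at most $4/\omega$. Then
$$J=J_0+\Big\lfloor\frac{J_0+\log(1/\eta)}{\log(\omega/8)}\Big\rfloor \tag{4}$$
rounds contain $J_0$ good ones with probability at least $1-\eta$. Indeed, the opposite event has probability at most $2^J(4/\omega)^{J-J_0+1}\le\eta$.

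In our main application, a single value of $h$ costs a whole bisection. The next lemma shows that the maximum of many values costs hardly more. Gao et al. [5] proved that order $M+H$ comparisons suffice for $M$ numbers with $H$ bits. We need a version in which $H$ has coefficient one.

**Lemma 3.** *Let $h_1,\dots,h_M$ be independent and identically distributed in $\{0,\dots,2^H-1\}$, and accessible through questions "$h_i\ge k$?". For every integer $b\ge1$, their maximum can be found with at most*
$$H+M\lceil H/b\rceil+b\,\xi$$
*questions, where $\xi\ge0$ and $\mathbb E\,\xi\le\ln M$.*

*Proof.* Process the binary digits from the top, in blocks of at most $b$ digits. After each block we know the leading digits of the maximum. We also know the *leader*, the smallest index whose number has these leading digits. Initially the leader is $1$.

For the next block, find the leader's digits by bisection. Over all blocks this costs $H$ questions. Then go through the indices after the leader in increasing order. One question decides whether the current number, truncated after this block, exceeds the truncated number of the leader. If so, its earlier digits are those of the maximum. Make its index the leader, and find its digits in this block with at most $b$ questions.

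An index $i\ge2$ becomes leader at most once, and only if $h_i>\max_{j<i}h_j$. This has probability at most $1/i$. Let $\xi$ be the number of changes of leader. ∎

## 3 Densities and their level sets

For $0<r\le R$ we use the conditions of [16].

- **(a)** The density $\rho$ is log-concave.
- **(b)** $K\subset RB$.
- **(b′)** $\int|x-x_\rho|^2\,\pi_\rho(dx)\le4R^2$, where $x_\rho$ is the mean of $\pi_\rho$.
- **(c)** Uniform samples are available from a set $G\subset K$ that satisfies (1).
- **(d)** Every level set $\{\rho\ge s\}$, $s>0$, of $\pi_\rho$-measure at least $1/8$ contains a ball of radius $r$.

The class $\mathcal U_{r,R,\kappa}$ is defined by (a), (b), (c), (d). The larger class $\mathcal V_{r,R,\kappa}$ is defined by (a), (b′), (c), (d). The classes $\mathcal F$ and $\mathcal G$ consist of the pairs $(f,\rho)$ with $|f|\le1$ and with $\rho$ in $\mathcal U_{r,R,\kappa}$ or $\mathcal V_{r,R,\kappa}$, respectively.

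For the analysis we normalize $\sup\rho=1$. Our algorithms use only ratios of values of $\rho$, so they do not need to know this normalization. Put $V=-\ln\rho$ and $K_t=\{V\le t\}$.

**Lemma 4.** *Let $\rho\in\mathcal V_{r,R,\kappa}$. Then $\pi_\rho(V>t)\le2^de^{-t/2}$. In particular, $\pi_\rho(K_{2d})\ge1/3$, and $K_{2d}$ contains a ball of radius $r$. For $t\ge2d$, the diameter of $K_t$ is at most $10Rt$.*

*Proof.* Use $V((x+x')/2)\le(V(x)+V(x'))/2$, integrate over $x$, and let $V(x')\to0$. This gives $\int e^{-V/2}\le2^d\int e^{-V}$. The tail bound follows by Markov's inequality, and the ball by (d).

Let $x\in K_t$ and $X\sim\pi_\rho$. Put $X'=(1-1/t)X+x/t$. Since $V(X')\le V(X)+1$ and $(1-1/t)^{-d}\le2$, the law of $X'$ is at most $2e\,\pi_\rho$. Hence
$$|x-x_\rho|/t=|\mathbb EX'-x_\rho|\le(8eR^2)^{1/2}\le5R.\qquad∎$$

**Lemma 5.** *Let $\rho\in\mathcal V_{r,R,\kappa}$ and $\eta\in(0,1/2]$. Put*
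$$T=2d+2\ln(\kappa/\eta),\qquad\delta=re^{-3T},\qquad\ell=20RT.$$
*Let $x_0$ be uniform on $G$, and let $L=\{\rho\ge e^{-2d}\rho(x_0)\}$. Then $K_{2d}\subset L$, and with probability at least $1-2\eta$,*
$$B(x_0,\delta)\subset L\subset B(x_0,\ell).$$
*For $\rho\in\mathcal U_{r,R,\kappa}$ the same holds with $\ell=2R$.*

*Proof.* The inclusion $K_{2d}\subset L$ holds because $\rho(x_0)\le1$. By (1), the law of $x_0$ is at most $\kappa\pi_\rho$. Hence $\Pr(x_0\notin K_T)\le\eta$ by Lemma 4.

Choose $B(z,r)\subset K_{2d}$. Put $\tau=e^{-2T}$ and $K'=(1-\tau)K_T+\tau z$. Since $\operatorname{vol}(K_T)\le e^T\int\rho$,
$$\Pr(x_0\in K_T\setminus K')\le\kappa\,d\tau e^T\le\eta .$$
If $x_0\in K'$, then $B(x_0,\tau r)\subset K_T$. By convexity, $V\le V(x_0)+1$ on $B(x_0,\tau r/T)$, and this ball contains $B(x_0,\delta)$. Finally, $L\subset K_{2T}$, so Lemma 4 or (b) bounds the diameter of $L$. ∎

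*Example of a hidden cone.* Let $r=1$ and $\ell\ge16\sqrt d$. Write points as $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Distances denoted by $\operatorname{dist}_\infty$ are taken in the maximum norm.

We use a tree of boxes of depth $m\ge1$ with root $Q_0=[0,1/(2\sqrt d)]^{d-1}$. Every box of depth less than $m$ contains $M=2^g$ children, whose mutual distances in the maximum norm are at least $8/\ell$. All sides of all boxes have length at least $8/\ell$. With $\mu=\log(\ell/(16\sqrt d))$, such trees exist for both depths
$$m=(d-1)\Big\lfloor\frac{\mu}{g+1}\Big\rfloor\qquad\text{and}\qquad m=\Big\lfloor\frac{(d-1)\lfloor\mu/2\rfloor}{g}\Big\rfloor. \tag{5}$$
For the first, cut one side at a time into $2M$ equal parts and keep every second part. For the second, cut into four parts, keep every second part, and merge $g$ consecutive generations into one.

Choose a path $Q_0\supset Q_1\supset\dots\supset Q_m$ in the tree. Let $u$ be the center of $Q_m$, so that $|u|\le1/2$. Given an integer $N\ge1$, choose
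$$\tau_j=\ell^{-n_j},\qquad n_j\in\{(m-j)N+1,\dots,(m-j+1)N\},\qquad j=1,\dots,m.$$
With $\tau_0=\ell^{-mN}$ we have $\tau_0\le\tau_1<\dots<\tau_m<1$. Let $K$ be the set of points with
$$0\le s\le\ell+1,\quad y\in sQ_0,\quad |y-su|\le\tfrac65,\quad \operatorname{dist}_\infty(y,sQ_j)\le\tau_j\ \ (1\le j\le m). \tag{6}$$
For $a\in\{0,8\}$ put
$$\rho(x)=\mathbf 1_K(x)\,e^{-a(\ell-1-s)_+}.$$
The essential feature is that the $j$th distance constraint is invisible at small scales. If $0\le s\le\tau_j$, then $y\in sQ_0$ already implies that constraint, all later ones, and $|y-su|\le6/5$.

**To (a).** Each constraint in (6) defines a convex set, and the exponent is concave.

**To (b).** We have $K\subset2\ell B$.

**To (b′).** The sections of $K$ grow with $s$, because adding a positive multiple of $(1,u)$ preserves (6) as long as $s\le\ell+1$. For $s\ge\ell/2$ the section is the whole disc $|y-su|\le6/5$. If $a=8$, it follows that
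$$\int(s-\ell)^2\,d\pi_\rho\le\frac12\Big(\frac23+\int_0^\infty(1+t)^2e^{-8t}\,dt\Big)\le0.42 .$$
For $z=\ell(1,u)$ we have $|x-z|\le\sqrt{5/4}\,|s-\ell|+6/5$ on $K$. Thus $\int|x-z|^2d\pi_\rho<4$, and (b′) holds for every $R\ge1$.

**To (c).** Take $G=\{0\le s\le\tau_0,\ y\in sQ_0\}$. This set does not depend on the path or on the numbers $n_j$. Since $K\subset(\ell^2/\tau_0)G$, condition (1) holds if
$$e^{a\ell}\,\ell^{\,d(mN+2)}\le\kappa. \tag{7}$$

**To (d).** The ball $B(z,1)$ lies in $K$, and $\rho=1$ on it.

For both values of $a$, the marginal density of $s$ is nondecreasing on $[0,\ell+1]$. Hence
$$\pi_\rho(s>1)\ge1-1/\ell. \tag{8}$$

## 4 An algorithm that improves the start

We replace $G$ by a simplex that satisfies (1) with a much smaller constant. The first and most expensive part is to leave the corner in which the starting point may lie.

As in volume algorithms since [4], we intersect the body with a growing neighborhood of the starting point. We skip the scales at which little happens, in the spirit of adaptive cooling schedules [18]. The hidden ball limits the number of scales that cannot be skipped.

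**Theorem 1.** *Let $\theta\in(0,1)$, $\eta\in(0,1/2]$ and $0<\delta\le r\le\ell$. Let $H\ge2$ be an integer with $\log(r/\delta)\le2^H-1$. Put*
$$D=\log(2\ell/r),\qquad\Gamma=d\log(2D/\eta).$$
*There is a randomized algorithm with the following property. Let $L$ be any convex set with $\delta B\subset L\subset\ell B$ that contains a ball of radius $r$, whose center is unknown. The algorithm makes at most*
$$\frac{H}{\log H}\Big((1+\theta)(d-1)D+c\log\frac H\eta\Big)+D\,\Gamma^{c} \tag{9}$$
*tests. It returns $d+1$ points whose joint law is within total variation distance $\eta$ of that of a stock for $L$.*

*Proof.* We may assume $H\ge\Gamma^{c_1}$, where $c_1$ is a large constant depending on $\theta$. We show that the first term of (9) suffices in this case. If $H$ is smaller, we replace it by $\lceil\Gamma^{c_1}\rceil$, and the resulting cost is at most $D\Gamma^c$.

*Step 1: the scales.* Put $N=2^H-1$ and
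$$L_n=B\cap2^{N-n}r^{-1}L,\qquad n=0,1,2,\dots$$
Then $L_0=B$ and $\frac12L_n\subset L_{n+1}\subset L_n$. For $n\ge N+\log(\ell/r)$, the set $L_n$ is a known multiple of $L$.

Let $B(z,r)\subset L$. Let $v=z/|z|$, or any unit vector if $z=0$. Take the convex hull of $0$, of $z+rv$, and of the disc of radius $r$ around $z$ orthogonal to $v$. After division by $|z|+r\in[r,\ell]$, this double cone lies in $L_N$. It then has height one and radius at least $r/\ell$. Since $\operatorname{vol}(B)$ is at most twice the volume of the $(d-1)$-dimensional unit ball,
$$\frac{\operatorname{vol}(L_N)}{\operatorname{vol}(L_0)}\ge\frac1{2d}\Big(\frac r\ell\Big)^{d-1}\ge2^{-(d-1)D-1}. \tag{10}$$

*Step 2: the procedure.* Put $\vartheta=\theta/100$ and
$$\omega=\lceil H^\vartheta\rceil,\qquad\alpha=\lceil H^{1-6\vartheta}\rceil,\qquad b=\lceil H^{1-2\vartheta}\rceil .$$
On $B$ define $h(x)=\max\{k\le N:x\in L_k\}$. A question "$h(x)\ge k$?" costs at most one test.

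Start with $n=0$ and a stock for $B$. While $n<N$, perform a round on $L_n$. Find $h^*$ by Lemma 3, and abandon the round if this takes more than
$$H+M\lceil H/b\rceil+b\,\omega\ln M \tag{11}$$
questions. If the round is completed, we hold a stock for $L_{h^*}$. In that case draw a stock for $L_{h^*+1}$ and set $n=h^*+1$. Otherwise leave $n$ and the stock unchanged.

Once $n\ge N$, increase $n$ by one at a time, drawing a new stock each time, until $n\ge N+\log(\ell/r)$. This takes at most $D$ steps. Rescaling the last stock gives a stock for $L$. All draws are of the kind permitted in Lemma 1.

*Step 3: the number of rounds.* By Lemma 2, Lemma 3 and Markov's inequality, a round is good with conditional probability at least $1-4/\omega$. A good round either leads to $n>N$ or divides $\operatorname{vol}(L_n)$ by at least $\alpha$. By (10), the loop ends after at most
$$J_0=\Big\lfloor\frac{(d-1)D+1}{\log\alpha}\Big\rfloor+1\le\frac{(d-1)D}{(1-6\vartheta)\log H}+2$$
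good rounds. We allow $J$ rounds, where $J$ is given by (4) with $\eta/2$ in place of $\eta$. If the loop has not ended by then, we stop with an arbitrary output. This happens with probability at most $\eta/2$. For large $c_1$,
$$J\le(1+\vartheta)J_0+\frac{2\log(2/\eta)}{\vartheta\log H}.$$

*Step 4: the cost.* We have $M\le4H^{1-5\vartheta}$ and $M'\le CdH^{1-3\vartheta}$. The total number of points is at most $Y=\lceil CDH^2\rceil$. Apply Lemma 1 with $\zeta=\eta/(4Y)$. This adds at most $\eta/2$ to the error. For large $c_1$ it gives
$$dZ\le(\Gamma\log H)^C\le H^\vartheta .$$
Drawing and testing the points of one round therefore costs at most $CH^{1-2\vartheta}$. The quantity (11) is at most $H+CH^{1-\vartheta}\log H$. So a round costs at most $(1+\vartheta)H$.

The final steps cost at most $D(d+1)Z\le\vartheta DH/\log H$. Since
$$\frac{(1+\vartheta)^2}{1-6\vartheta}+\vartheta\le1+\theta,$$
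the total is bounded by the first term of (9). ∎

By (3), the output spans with high probability a simplex whose quality does not depend on $\delta$. Theorem 1 can therefore be placed in front of any membership algorithm for sampling, rounding or optimization.

The second part of the algorithm moves up through the level sets of $\rho$. It needs no search, because values of $\rho$ are observed directly.

**Lemma 6.** *Let $\rho\in\mathcal V_{r,R,\kappa}$. Let $L$ be a convex set with $K_{2d}\subset L\subset K$ that lies in a ball of radius $\ell$. Assume that $L$ is either known or a level set of $\rho$ at a known level. Define $D$ and $\Gamma$ as in Theorem 1.*

*Given a stock for $L$, at most $D\Gamma^C$ evaluations produce a simplex $S$ such that, with probability at least $1-\eta$,*
$$\int\rho\le\kappa'\operatorname{vol}(S)\min_S\rho,\qquad\text{where }\log\kappa'=\Gamma^C. \tag{12}$$

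*Proof.* Perform rounds with $h=\rho$, $\alpha=2$ and $\omega=16$. After each completed round, replace the current set by $L^*$. Take the number $J$ of rounds from (4), with $J_0=\lceil dD\rceil$ and with $\eta/3$ in place of $\eta$.

Among the simplices spanned by the stocks, return one that maximizes $\operatorname{vol}(S)\min_S\rho$. The minimum is attained at a vertex, so it is known. Use Lemma 1 with $Y=J(M+M')$ and $\zeta=\eta/(6Y)$. The cost is as stated.

With probability at least $1-\eta$, the following three events occur together:

- the conclusions of Lemma 1 hold;
- there are at least $J_0$ good rounds;
- in every round, $L^*$ has at least a fraction $\zeta$ of the current volume.

As long as $h^*<e^{-2d}$ in every completed round, the current set contains $K_{2d}$, and hence a ball of radius $r$. Each good round of this kind halves the volume at least, since $\{\rho=h^*\}$ is a null set for $0<h^*<\sup\rho$. This can happen at most $d\log(\ell/r)<J_0$ times.

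So there is a first completed round with $h^*\ge e^{-2d}$. Its set $L^*$ satisfies
$$\operatorname{vol}(L^*)\ge\zeta\operatorname{vol}(K_{2d})\ge\frac\zeta3\int\rho .$$
By (3), its simplex satisfies the inequality in (12) with the constant $3e^{2d}\zeta^{-1}(4d^3/\zeta)^d$. The logarithm of this constant is at most $\Gamma^C$. ∎

From here on we can afford a cost polynomial in $\log\kappa'$. Results of this type are known [12]. We include a short reduction to Proposition 1.

**Lemma 7.** *Let $\rho\in\mathcal V_{r,R,\kappa}$, and let a simplex $S$ with $\int\rho\le\kappa'\operatorname{vol}(S)\min_S\rho$ be given. For $\eta\in(0,1/2]$, at most $(d\log(\kappa'/\eta))^C$ evaluations give a point whose law is within total variation distance $\eta$ of $\pi_\rho$.*

*Proof.* Let $W=\ln(\min_S\rho)-\ln\rho$. Then $W\le V$, $W\le0$ on $S$, and $\int e^{-W}\le\kappa'\operatorname{vol}(S)$. For $x\in K$ we have $W\le W(x)/2$ on $(S+x)/2$. This implies $W(x)\ge-2\ln(2^d\kappa')$.

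Put $t=2\ln(2^{d+1}\kappa'/\eta)$ and $k=\lceil t^2\rceil$. On the set $\{W\le t\}$ we have $|W|\le t$. By Lemma 4, this set has $\pi_\rho$-measure at least $1-\eta/2$. Consider the convex set
$$\{(x,y)\in\mathbb R^d\times\mathbb R^k:\ W(x)\le t,\ \ 0\le y_i\le1-W(x)/k\text{ for all }i\}.$$
Its volume is at most $\kappa'\operatorname{vol}(S)$. It contains $S\times[0,1]^k$, and hence a known simplex of volume at least $\operatorname{vol}(S)/(d+k)!$. So Proposition 1 applies to it.

The $x$-marginal of its uniform distribution has density proportional to $(1-W/k)^k$ on $\{W\le t\}$, and there
$$1\le e^{-W}(1-W/k)^{-k}\le e^{W^2/k}\le e .$$
Rejection sampling, with acceptance probability at least $1/e$, therefore gives $\pi_\rho$ conditioned on $\{W\le t\}$. Allow $C\log(1/\eta)$ trials, and choose the accuracies in Proposition 1 so that they sum to $\eta/4$. ∎

## 5 Main results

Recall that $\Lambda=\log\log\kappa$ and $\Delta=d\log(2R/(r\varepsilon))$.

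**Theorem 2.** *Let $\theta\in(0,1)$. For all $d\ge2$, $0<r\le R$, $\kappa\ge16$ and $\varepsilon\in(0,1)$,*
$$t_{\varepsilon,\kappa}(\mathcal G)\le(1+\theta)(d-1)\frac{\Lambda^2}{\log\Lambda}+\varepsilon^{-2}\Delta^c, \tag{13}$$
$$t_{\varepsilon,\kappa}(\mathcal F)\le C\Lambda\Big(1+\frac{d\log(2R/r)}{\log\Lambda}\Big)+\varepsilon^{-2}\Delta^C, \tag{14}$$
$$t_{\varepsilon,\kappa}(\mathcal G^+)\le(\Lambda+\varepsilon^{-2})(\Delta\log\Lambda)^C. \tag{15}$$
*The algorithms use a single sample from $G$.*

*Proof.* Put $\eta=\varepsilon^2/40$. Take $T$, $\delta$ and $\ell$ from Lemma 5, and put $H=\lceil\log(5T)\rceil$. Then $\log(r/\delta)\le2^H-1$. The algorithm has four steps.

1. Draw $x_0$ from $G$, and let $L=\{\rho\ge e^{-2d}\rho(x_0)\}$.
2. Apply Theorem 1 to $L-x_0$ to obtain a stock for $L$.
3. Apply Lemma 6 to obtain a simplex $S$.
4. Draw $\lceil2\varepsilon^{-2}\rceil$ independent points by Lemma 7, and return the average of $f$ over them.

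Each step is stopped when it reaches its cost bound. The first three steps succeed with probability at least $1-4\eta$. If they do, the average has variance at most $\varepsilon^2/2$ and bias at most $2\eta$. Otherwise its error is at most $2$. The mean square error is thus at most $\varepsilon^2/2+4\eta^2+16\eta\le\varepsilon^2$.

Since $T\le C\Delta\log\kappa$, we have
$$\Lambda\le H\le\Lambda+C\log\Delta,\qquad D\le\Lambda+C\Delta,\qquad\Gamma\le(\Delta\log\Lambda)^C.$$
Hence all costs other than the first term of (9) sum to at most
$$(\Lambda+\varepsilon^{-2})(\Delta\log\Lambda)^c. \tag{16}$$

*The class $\mathcal G$.* If $\Lambda\le\varepsilon^{-2}$, then $\log\Lambda\le\Delta$. If $\Lambda>\varepsilon^{-2}$, then (16) is at most $\Lambda^{3/2}$ unless $\Lambda$ is bounded by a power of $\Delta$. In every case, (16) is at most $\Lambda^{3/2}+\varepsilon^{-2}\Delta^c$ with a new $c$.

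If $\Lambda$ exceeds a sufficiently large power of $\Delta$, the sum of $\Lambda^{3/2}$ and the first term of (9) is at most $(1+3\theta)(d-1)\Lambda^2/\log\Lambda$. Otherwise this sum is at most $\Delta^c$. Replacing $\theta$ by $\theta/3$ gives (13).

*The class $\mathcal F$.* Take $\theta=1/2$ and $\ell=2R$. Then $D\le2\log(2R/r)$ and $\Gamma\le\Delta^C$. If $\Lambda\le\Delta$, the whole cost is at most $\varepsilon^{-2}\Delta^C$. Otherwise $H\le C\Lambda$. Distinguishing whether $H\ge1/\varepsilon$ or not, we find
$$\frac H{\log H}\log\frac H\eta\le C(H+\varepsilon^{-2}).$$
This gives (14).

*The class $\mathcal G^+$.* Omit the second step and apply Lemma 6 to the known ball $B(x_0,\ell)\subset K=\mathbb R^d$. Only the cost (16) remains, now with an absolute exponent. This gives (15). ∎

**Theorem 3.** *The following bounds hold for $d\ge2$ and $0<r\le R$, even if $G$ is given explicitly.*

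*(i) Let $\theta\in(0,1)$. If $\varepsilon\le1-\theta$ and $\Lambda\ge c\log d$, then*
$$t_{\varepsilon,\kappa}(\mathcal G)\ge(1-\theta)(d-1)\frac{\Lambda^2}{\log\Lambda}.$$

*(ii) If $\varepsilon\le1/2$, $R/r\ge2^{14}d$ and $C\log(d\log(R/r))\le\Lambda\le(R/r)^{d/16}$, then*
$$t_{\varepsilon,\kappa}(\mathcal F)\ge\frac{d\log(R/r)\,\Lambda}{64\log\Lambda}.$$

*(iii) If $\varepsilon\le1/2$ and $\Lambda\ge C\log d$, then $t_{\varepsilon,\kappa}(\mathcal G^+)\ge\Lambda/12$.*

*Proof.* By scaling we may take $r=1$. We use random inputs with a fixed set $G$. After fixing the random numbers of the algorithm, including its samples from $G$, it suffices to bound the average squared error of a deterministic algorithm. We extend its queries $x_1,x_2,\dots$ to an infinite sequence.

*Step 1: the hidden cone revisited.* In the example of Section 3, let each $Q_j$ be a uniformly chosen child of $Q_{j-1}$. Choose the numbers $n_j$ uniformly, independently of each other and of the path. We call $(Q_j,\tau_j)$ *stage* $j$. Let $\sigma$ be an independent uniform sign, and put
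$$f=\sigma\mathbf 1_{K\cap\{s>1\}}.$$
A point $(s,y)$ *exposes* stage $j$ if $s>0$ and
$$\tau_j<s\le\ell\tau_j\qquad\text{or}\qquad\operatorname{dist}_\infty(y/s,Q_j)<4/\ell. \tag{17}$$
For a given point, the first condition holds for at most one value of $n_j$. The second holds for at most one child of $Q_{j-1}$.

Define $\rho_{j-1}$ like $\rho$, but without the constraint involving $u$ and without the constraints of stages $j,\dots,m$. If $x$ does not expose stage $j$, then
$$f(x)=0,\qquad\rho(x)=\mathbf 1_{\{s\le\tau_j\}}\,\rho_{j-1}(x). \tag{18}$$
For $s\le\tau_j$, this is the feature noted after (6). For $s>\tau_j$, we have $s>\ell\tau_j$ and $\operatorname{dist}_\infty(y,sQ_j)\ge4s/\ell>\tau_j$, so $x\notin K$.

*Step 2: the length of a stage.* Put $i_0=1$. Let $i_j$ be the first index $i\ge i_{j-1}$ for which $x_i$ exposes stage $j$, with $i_j=\infty$ if there is none. By (18) and induction, stages $1,\dots,j$ determine $i_j$, the queries up to $i_j$, and the answers before $i_j$.

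Let $q\ge1$ be an integer, and call stage $j$ *short* if $i_j<i_{j-1}+q$. Condition on the earlier stages, and suppose $i_{j-1}<\infty$. From query $i_{j-1}$ on, run the algorithm for $q$ queries with the answers given by the right-hand sides of (18). This run asks the same queries as the true one, up to and including the first exposure.

Each answer depends only on the bit $\mathbf 1_{\{s\le\tau_j\}}$. So fewer than $2^q$ different points can be queried, over all values of $\tau_j$. The first condition in (17) is therefore met with probability at most $2^q/N$. For fixed $\tau_j$, the $q$ queries do not depend on $Q_j$. The second condition is therefore met with probability at most $q/M$. Thus each stage is short with probability at most
$$p=2^q/N+q/M .$$

By Markov's inequality, $i_m>(1-\sqrt p)\,mq$ with probability at least $1-\sqrt p$. This event is independent of $\sigma$, and all answers before $i_m$ are the same for both signs. By (8), an algorithm with at most $(1-\sqrt p)\,mq$ evaluations has average squared error at least
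$$(1-\sqrt p)(1-1/\ell)^2. \tag{19}$$

*Step 3: the parameters for (i) and (ii).* Put
$$g=\lceil\log(\Lambda\log\Lambda)\rceil,\qquad N=\Big\lfloor\frac{\log\kappa}{6dm\log\ell}\Big\rfloor,\qquad q=\lfloor\log(N/\Lambda)\rfloor .$$
Both depths in (5) are at most $d\log\ell$. For the choices of $\ell$ below, this gives
$$\Lambda-C\log(d\Lambda\log\ell)\le q\le\Lambda,\qquad p\le\frac1\Lambda+\frac1{\log\Lambda}.$$
Condition (7) holds provided that $a\ell\le\frac12\ln\kappa$.

For (i), take $a=8$, $\ell=(\ln\kappa)/16$ and the first depth in (5). Then $\rho\in\mathcal V_{1,R,\kappa}$ for every $R\ge1$. As $\Lambda/\log d\to\infty$, we have
$$m=(1+o(1))\frac{(d-1)\Lambda}{\log\Lambda},\qquad q=(1+o(1))\Lambda,$$
uniformly in $d$, and (19) tends to one. This proves (i).

For (ii), take $a=0$, $\ell=R/2$ and the second depth in (5). Then $\rho\in\mathcal U_{1,R,\kappa}$. The hypotheses give $\lfloor\mu/2\rfloor\ge\frac14\log R$ and $g\le2\log\Lambda$. Hence
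$$m\ge\Big\lfloor\frac{d\log R}{16\log\Lambda}\Big\rfloor\ge\frac{d\log R}{32\log\Lambda}.$$
If the constant in the hypothesis is large, then $q\ge3\Lambda/4$ and $\sqrt p\le1/3$. So (19) exceeds $1/4$, and (ii) follows.

*Step 4: positive densities.* We adapt the classical nested construction for convex minimization [15]. Put $m=\lfloor\Lambda/5\rfloor$ and $w_j=5^{m-j}$. Let $z_0=0$ and $z_j=z_{j-1}\pm3w_je_1$, with independent uniform signs. The two possible balls $B(z_j,2w_j)$ are disjoint and lie in $B(z_{j-1},w_{j-1})$. Define
$$V(x)=8d\max_{0\le j\le m}3^{m-j}(|x-z_j|-w_j)_+,\qquad\rho=e^{-V},\qquad f=\sigma\mathbf 1_{B(z_m,1)}.$$
We have $\rho=1$ on $B(z_m,1)$, and
$$\int_{|x-z_m|>1}|x-z_m|^2\rho(x)\,dx\le d\operatorname{vol}(B)\int_0^\infty(1+t)^{d+1}e^{-8dt}\,dt\le\frac{\operatorname{vol}(B)}6 .$$
Hence (a), (b′) and (d) hold, and $|A(f,\rho)|\ge6/7$. For $G=B$, the left-hand side of (1) is at most $2\exp(8d\,15^m)\le\kappa$.

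Now say that $x$ exposes stage $j$ if $x\in B(z_j,2w_j)$. If it does not, then $f(x)=0$, and for $k>j$,
$$|x-z_k|\le|x-z_j|+w_j\le3(|x-z_j|-w_j).$$
So $V(x)$ depends only on $z_0,\dots,z_j$.

Define $i_j$ as in Step 2. Given the earlier stages, the query $x_{i_{j-1}}$ exposes stage $j$ with probability at most $1/2$. By comparison with a binomial distribution, $i_m>m/2$ with probability at least $1/2$. An algorithm with at most $m/2$ evaluations thus has average squared error at least $\frac12(6/7)^2>\frac14$. This proves (iii). ∎

Together, (13) and Theorem 3(i) prove the limit (2). The limit does not depend on $\varepsilon$. As $\kappa\to\infty$, the minimal error on $\mathcal G$ therefore drops from nearly one to nearly zero when the budget passes $(d-1)\Lambda^2/\log\Lambda$.

In the range of Theorem 3(ii), the first term of (14) is optimal up to an absolute factor. Some upper restriction on $\Lambda$ is needed there. On $\mathcal F$, Lemma 4 gives $\operatorname{vol}(RB)\sup\rho\le(e^2R/r)^d\int\rho$. Simple Monte Carlo on $RB$ therefore has a cost that is exponential in $d$ but independent of $\kappa$.

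Finally, (15) shows that the nearly quadratic growth in (2) comes from not knowing the support. For everywhere positive densities, our bounds leave a gap of a power of $\log\Lambda$.
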